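# Neyman–Pearson Detection of a Gaussian Source when the Fusion Center Does Not Know the Precoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $k$ sensors observes the same $n$ samples of a stationary Gaussian source in its own white Gaussian noise. It reports one projection on a unit-norm precoder chosen independently of the data. The known error exponents for this network assume that the fusion center (FC) knows every precoder. We ask what can be achieved when the sensors draw their precoders privately. The spectral density is continuous and $k/n\to c\in(0,\infty)$. **1)** For identical sensors, we find the best miss exponent over all precoder distributions and all tests, at a fixed level and along the trade-off with the false alarm exponent. It is attained by normalized Gaussian precoders with a water-filling spectrum, followed by an energy test. **2)** If the sensors may be split into $\gamma n$ classes, each with its own distribution, the best exponent increases by $\Theta(\gamma)$ as $\gamma\to0$. Labels of $b$ bits per sensor therefore bring no gain when $\log_2n-b\to\infty$, and this threshold is sharp. **3)** At a fixed level, revealing iid precoders to the FC raises the best exponent by at most $0.062$ nat per sensor. Full coordination raises it by at most $1/2$ nat per sensor, and the constant $1/2$ is optimal.

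## I. Introduction

In a large sensor network, configuring the nodes may cost more than collecting their reports. This concern led Bianchi, Jakubowicz and Roueff [1] to study *dumb* sensors, each of which sends one linear combination of its $n$ samples. They computed the error exponent of random iid precoders. They also showed that the Principal Frequencies Strategy (PFS) is the best orthogonal strategy.

Both strategies treat the sensors as individuals. The PFS gives each sensor its own frequency, which takes about $\log_2n$ bits. Random precoders need no instruction, but the test of [1] uses the realized precoding matrix, so each sensor must share its draw with the FC. We ask the following question.

*How well can a network detect the source if its sensors are identical and keep their precoders to themselves, and how many bits of individual signaling are needed to do better?*

To our knowledge this question has not been studied. Identical sensors are asymptotically optimal for conditionally iid observations [2], whereas here all sensors see the same source. Chen and Wang [3] found the price of anonymity for a fixed number of groups of conditionally independent sensors. Private and shared randomness have been compared in minimax distributed testing [4]–[6], where samples are independent and rates are determined up to constants. Compressive detection of random signals, including energy detection, is analyzed for given measurement schemes in [7], [8]. It is also known that a secret iid Gaussian matrix reveals only the energy of a signal [9]. None of these works optimizes over the distribution of hidden precoders.

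The main difficulty is the converse, because hidden precoders make the reports dependent and non-Gaussian. We start from the classical fact that most projections of a high-dimensional distribution are close to one Gaussian scale mixture [10], [11]; see [12] for relative entropy bounds. This fails for distributions that favor a few directions, and we must cover those too. We do so by damping the source along such directions, at a bounded cost per class of sensors.

Section II describes the network, and Section III the tests and the strategies. Section IV gives the optimal exponent and the signaling threshold. Section V compares them with the setting of [1]. The proofs are in the appendices.

### Notations

We write $\langle g\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}g(\omega)\,d\omega$, and $T_n(g)$ for the $n\times n$ Toeplitz matrix with symbol $g$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\preceq$ is the semidefinite order. The density of $\mathcal N(0,v)$ is $\varphi_v$, and $\varphi=\varphi_1$. The Kullback–Leibler divergence is $D$, and

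$$
d(u\|v)=D(\varphi_u\|\varphi_v)=\frac12\Big(\frac uv-1-\log\frac uv\Big).
$$

We set $d_+(u\|v)=d(u\|v)$ if $v>u$ and $d_+(u\|v)=0$ otherwise. Finally, $\psi(s)=d(1\|1+s)$.

## II. The Framework

### A. Observation model

Sensor $i=1,\dots,k$ observes $y_i=w_i$ under $H_0$ and $y_i=x+w_i$ under $H_1$. The vectors $x\sim\mathcal N(0,\Gamma)$ and $w_i\sim\mathcal N(0,I_n)$ are independent, and $\Gamma=T_n(f)$. A noise variance $\sigma^2$ is covered by replacing $f$ with $f/\sigma^2$. Two assumptions hold throughout.

**A1.** The spectral density $f$ is continuous and not identically zero. Its maximum is denoted by $f_{\max}$.

**A2.** $n\to\infty$ and $k/n\to c\in(0,\infty)$.

The eigenvalues of $\Gamma$ then satisfy $f_{\max}\ge\lambda_1\ge\dots\ge\lambda_n>0$.

### B. Constraints on the network

*1) Complexity constraint.* Sensor $i$ reports

$$
z_i=a_i^Ty_i,\qquad\|a_i\|=1 .
$$

We write $A=[a_1,\dots,a_k]$ and $z=(z_1,\dots,z_k)^T$. In [1] the unit norm is only a normalization. Here it is an assumption, which prevents a sensor from signaling its precoder through the magnitude of its report.

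*2) Signaling constraint.* We measure signaling by the number of different programs that the sensors run.

**Definition 1.** A *strategy with $M_n$ classes* specifies, for each $n$, a random pair $(A,S)$. The pair is independent of $(x,w_1,\dots,w_k)$ and has the same law under both hypotheses. Given $S$, the unit vectors $a_1,\dots,a_k$ are independent, and at most $M_n$ of their conditional laws are distinct. The FC knows $f$ and the strategy, and it observes $(S,z)$.

Three cases are of interest.

- *Anonymous sensors.* Here $S$ is constant and $M_n=1$. All sensors draw privately from one distribution.
- *Labels of $b$ bits.* Here $S$ consists of a common broadcast of any length, possibly random, and one $b$-bit label per sensor. A sensor draws its precoder from a law determined by the broadcast and its label, so $M_n\le2^b$. The label may be assigned by the FC, reported by the sensor, or installed beforehand.
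- *Known precoders.* Here $S=A$ and $M_n\le k$. This covers all the strategies of [1].

## III. Likelihood Ratio Test

### A. Distribution of the reports

Under $H_0$, the vector $z$ is $\mathcal N(0,I_k)$ and independent of $(A,S)$. Under $H_1$ and given $(x,S)$, the reports are independent with densities

$$
p_{i,x}(z_i)=\int\varphi(z_i-a^Tx)\,\mu_i(da),\tag{1}
$$

where $\mu_i$ is the law of $a_i$ given $S$. The likelihood ratio is the average over $x$ of $\prod_ip_{i,x}(z_i)/\varphi(z_i)$. It has no closed form in general.

We shall also use the *energy test*, which rejects $H_0$ when $\|z\|^2$ exceeds the appropriate quantile of the $\chi^2_k$ distribution. This test uses neither $S$ nor $f$.

### B. Error exponents

Fix $\alpha\in(0,1)$ and $r\ge0$, and require a false alarm probability of at most $\alpha e^{-nr}$. The fixed level of [1] corresponds to $r=0$. Let $P_M^n$ be the smallest miss probability of such a test, where both error probabilities are averaged over $(A,S)$. We denote by $\underline K$ and $\overline K$ the lower and upper limits of $-n^{-1}\log P_M^n$.

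Define $t\ge1$ by $c\,d(t\|1)=r$. We assume that

$$
t<1+f_{\max}.\tag{2}
$$

This always holds for $r=0$. The exponent of Theorem 1 tends to zero as $t\uparrow1+f_{\max}$, so (2) covers the whole nontrivial part of its trade-off curve.

### C. A family of private precoders

Let $\theta_*$ be the solution in $(t-1,f_{\max})$ of

$$
\big\langle(1-\theta/f)_+\big\rangle=c\,\frac{\theta\,(1+\theta-t)}{(1+\theta)^2}.\tag{3}
$$

It exists and is unique, since on this interval the left side decreases to zero and the right side increases from zero.

**Definition 2 (water-filling strategy, WFS).** Let $p=(1/\theta_*-1/f)_+$. Each sensor privately draws $\xi_i\sim\mathcal N(0,T_n(p))$ and uses $a_i=\xi_i/\|\xi_i\|$.

In other words, each sensor correlates its data with its own filtered noise. The filter is the same for all sensors.

## IV. Error Exponents

### A. Case of anonymous sensors

Put $R(\theta)=\langle d_+(\theta\|f)\rangle$ and

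$$
K_{\rm an}=\min_{\theta>0}\big\{R(\theta)+c\,d_+(t\|1+\theta)\big\}=R(\theta_*)+c\,d(t\|1+\theta_*).\tag{4}
$$

The second equality follows by differentiation, since $2\theta R'(\theta)=-\langle(1-\theta/f)_+\rangle$.

**Theorem 1.** *Assume A1, A2 and (2). With the WFS, the miss probability of the energy test has exponent $K_{\rm an}$. Every strategy with $M_n=o(n)$ classes satisfies $\overline K\le K_{\rm an}$.*

The proof is in Appendix A-A. At a fixed level and with noise variance $\sigma^2$, the optimal exponent reads

$$
K_{\rm an}=\min_{\theta>0}\left\{\frac1{4\pi}\int_{\{f>\theta\}}\Big(\log\frac f\theta+\frac\theta f-1\Big)d\omega+c\,D\big(\mathcal N(0,\sigma^2)\,\|\,\mathcal N(0,\sigma^2+\theta)\big)\right\}.
$$

The two terms suggest how a miss happens. First the source is unusually quiet, as if its spectrum were clipped at height $\theta$. No unit precoder can then collect an average power above $\theta$. The second term is the cost of making $k$ independent reports with that signal power look like noise.

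### B. Case of labeled sensors

The next result shows that the condition $M_n=o(n)$ is sharp, and it gives the order of the gain beyond it.

**Theorem 2.** *Assume A1, A2 and (2). There are positive constants $C_1,C_2,\gamma_0$, depending only on $f,c,r$, with the following properties.*

*(i) For every $\gamma\ge0$, every strategy with $\limsup M_n/n\le\gamma$ satisfies $\overline K\le K_{\rm an}+C_2\gamma$.*

*(ii) For every $\gamma\in(0,\gamma_0]$, some strategy with $M_n\le\gamma n$ for large $n$ satisfies $\underline K\ge K_{\rm an}+C_1\gamma$. The energy test suffices.*

The proof is in Appendix A-B. Labels of $0.99\log_2n$ bits thus leave the best exponent unchanged, even when they come with unlimited common randomness. Labels of $\log_2n-j$ bits gain an amount of order $2^{-j}$ for large fixed $j$. With $\lceil\log_2k\rceil$ bits and a broadcast, every precoding matrix is available. The transition from no coordination to full coordination therefore takes place at $\log_2n+O(1)$ bits.

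## V. The Value of Knowing the Precoders

In this section the level is fixed, so $r=0$ and $t=1$.

### A. Case of isotropic precoders

Sensors that know nothing about $f$ may draw $a_i$ uniformly on the sphere. This is the random iid strategy of [1] with Gaussian entries. For $\eta\ge0$, let

$$
s(\eta)=\Big\langle\frac f{1+\eta f}\Big\rangle,\qquad
\mathcal F(\eta)=\tfrac12\langle\log(1+\eta f)\rangle-\tfrac12\eta\,s(\eta)+c\,\psi(s(\eta)).
$$

The exponent $K_{\rm rnd}$ of [1, Theorem 1], obtained for known precoders and $c<1$, can be rewritten as the value of $\mathcal F$ at the solution of $\eta=c/(1+s(\eta))$. Hiding the precoders replaces this value by the minimum of the same function.

**Theorem 3.** *Assume A1, A2 and $r=0$. Anonymous sensors with precoders uniform on the sphere have exponent $\min_{\eta\ge0}\mathcal F(\eta)$, and the energy test attains it.*

### B. Bounds for arbitrary precoders

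**Theorem 4.** *Assume A1, A2 and $r=0$.*

*(i) Suppose that $a_1,\dots,a_k$ are iid with any law on the sphere, and that the FC knows them. Then*

$$
\overline K\le K_{\rm an}+c\,\min\Big\{0.062,\ \frac{0.36}{1+\theta_*}\Big\}.
$$

*(ii) Every strategy satisfies $\overline K\le K_{\rm an}+c/2$. No constant smaller than $1/2$ is valid for all $f$ and $c$.*

Theorems 3 and 4 are proved in Appendices A-C and A-D.

### C. Comparisons

We now restore the noise variance, with $f$ and $c$ fixed.

Suppose that $\sigma^2\to0$ and $c<\langle\mathbf 1_{f>0}\rangle$. Equation (3) gives $\langle(1-\sigma^2\theta_*/f)_+\rangle\le c$, so $\sigma^2\theta_*$ stays bounded away from zero. By Theorem 4(i), the WFS with the energy test is within $O(\sigma^2)$ of the best iid strategy with known precoders.

Suppose that $\sigma^2\to\infty$. Then (3) gives $\sigma^2\theta_*\to f_{\max}$. Since $c\psi(\theta_*)\le K_{\rm an}\le c\psi(f_{\max}/\sigma^2)$ and $\psi(s)\sim s^2/4$, we obtain

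$$
K_{\rm an}\sim\frac{c\,f_{\max}^2}{4\sigma^4}.
$$

Assume as in [1] that $c<1$ and that the level sets of $f$ have measure zero. By [1, Theorem 2], the best orthogonal exponent is $\langle\psi(f/\sigma^2)\mathbf 1_{\Delta_c}\rangle$, where $\Delta_c$ is the set of measure $2\pi c$ on which $f$ is largest. It is equivalent to $\langle f^2\mathbf 1_{\Delta_c}\rangle/(4\sigma^4)$, whose coefficient is strictly smaller. In sufficiently strong noise, anonymous sensors therefore outperform the PFS and every other orthogonal strategy.

## VI. Conclusion

For unit-norm precoders chosen independently of the data, we determined the best error exponents of a network whose sensors are identical and do not disclose their precoders. One common filter and an energy test attain them. They cannot be improved until the number of sensor classes is of order $n$, so the $\log_2n$ bits per sensor used by the PFS are necessary, up to an additive constant, for any gain. We have not determined the exact exponent for $\gamma n$ classes, nor the best constant in Theorem 4(i).

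## Appendix A: Proofs of Main Results

We use one classical fact. If $p\ge0$ is even and continuous and $h$ is continuous, the eigenvalues $\ell_j$ of $T_n(p)T_n(f)$ satisfy

$$
\frac1n\sum_jh(\ell_j)\to\langle h(pf)\rangle.\tag{5}
$$

For polynomial $h$ this is the trace theorem for products of Toeplitz matrices [13], [14]. The general case follows because the $\ell_j$ lie in a fixed interval. The case $p=1$ is Szegő's theorem.

Except in the proof of Theorem 3, we write $\theta=\theta_*$. Let $\Sigma$ be obtained from $\Gamma$ by replacing each $\lambda_j$ with $\min(\lambda_j,\theta)$. Then

$$
R_n:=D\big(\mathcal N(0,\Sigma)\|\mathcal N(0,\Gamma)\big)=\sum_jd_+(\theta\|\lambda_j),\qquad R_n/n\to R(\theta).\tag{6}
$$

Lemmas 1–3 are stated and proved in Appendix B.

### A. Proof of Theorem 1

Apply Lemma 1 with $m=0$ and $P=T_n(p)$. We have $1+pf=\max(1,f/\theta)$ and $\theta p=(1-\theta/f)_+$. Hence (5) and (3) give

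$$
\frac1n\Big(L(1)-\frac\theta2\operatorname{Tr}P\Big)\to R(\theta),\qquad
\frac{2L'(1)}n\to\Big\langle\frac{pf}{1+pf}\Big\rangle=\langle(1-\theta/f)_+\rangle=c\beta .
$$

Thus $\beta_n\to\beta$, and the exponent of the energy test is at least $K_{\rm an}$. The upper bound is Theorem 2(i) with $\gamma=0$. ∎

### B. Proof of Theorem 2

*1) The upper bound.* If $r=0$, put $t'=1$. If $r>0$, fix $t'\in(1,t)$. Let $\tau=(t'-1)/\theta$ and $\bar\tau=(t-1)/\theta<1$. Let $\varepsilon_0=\varepsilon_0(\theta,\bar\tau)$ be the constant of Lemma 3, and put $\zeta=(2+1/\theta)/\varepsilon_0$.

Consider a test of level $\alpha e^{-nr}$. Any randomization of the test can be included in $S$. Put $\alpha'=(1+\alpha)/2$. By Markov's inequality, with probability at least $1-\alpha/\alpha'$ the false alarm probability given $S$ is at most $\alpha'e^{-nr}$. Fix such a value of $S$, and let $\mathcal R\subset\mathbb R^k$ be the region where $H_0$ is accepted. All the estimates below are uniform in this value.

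*Step 1: a quiet source.* For each class $\ell$, let $\Omega_\ell=\mathbb E[aa^T]$ and $\bar a_\ell=\mathbb E[a]$ under the law of that class. Choose a unit vector $e_\ell$ with $\bar a_\ell=\|\bar a_\ell\|e_\ell$. Define

$$
Q=\Big(\Sigma^{-1}+\zeta\sum_\ell\big(\Omega_\ell+e_\ell e_\ell^T\big)\Big)^{-1}.
$$

Then $Q\preceq\Sigma$, so $Q\preceq\theta I$ and $Q\preceq\Gamma$. We have $\operatorname{Tr}\Gamma^{-1}Q\le\operatorname{Tr}\Gamma^{-1}\Sigma$ and $\operatorname{Tr}\Omega_\ell=1$. Using $\log\det(I+X)\le\operatorname{Tr}X$, we get

$$
D\big(\mathcal N(0,Q)\|\mathcal N(0,\Gamma)\big)\le R_n+\tfrac12\log\det(\Sigma Q^{-1})\le R_n+\zeta\theta M_n.\tag{7}
$$

*Step 2: each class satisfies the hypothesis of Lemma 3.* Fix a class and drop its index. Put $u=Q^{1/2}a$, so that $\|u\|^2\le\theta$. In the notation of Lemma 3,

$$
B=Q^{1/2}\Omega Q^{1/2},\qquad\delta=\operatorname{Tr}\big(\Omega(\theta I-Q)\big).
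$$

First, $\zeta\Omega\preceq Q^{-1}$ gives $\|B\|\le1/\zeta$.

Second, $\zeta\Omega\preceq Q^{-1}-\theta^{-1}I$ gives

$$
\zeta\,Q\Omega Q\preceq Q-Q^2/\theta\preceq\theta I-Q .
$$

Taking the trace against $\Omega$ yields $\operatorname{Tr}B^2\le\delta/\zeta$.

Third, $Q\preceq(\theta^{-1}I+\zeta ee^T)^{-1}$ gives $e^TQe\le\theta/(1+\zeta\theta)$, that is, $\theta-e^TQe\ge\zeta\theta\,e^TQe$. Since $\Omega\succeq\bar a\bar a^T$,

$$
\delta\ge\bar a^T(\theta I-Q)\bar a\ge\zeta\theta\,\bar a^TQ\bar a=\zeta\theta\,\|\mathbb Eu\|^2 .
$$

These three bounds imply (13). Define $q_i=\int\varphi_{1+\tau a^TQa}\,\mu_i(da)$. Lemma 3, with $x=Q^{1/2}g$, gives

$$
\mathbb E_{x\sim\mathcal N(0,Q)}\,D(q_i\|p_{i,x})\le d(t'\|1+\theta)\qquad\text{for all }i.\tag{8}
$$

*Step 3: the test accepts under $q=\bigotimes_iq_i$.* If $r=0$, then $q$ is the null distribution, so $q(\mathcal R)\ge1-\alpha'$.

If $r>0$, convexity gives $D(q_i\|\varphi)\le d(t'\|1)$. Also $|\log(q_i/\varphi)(z)|\le C+z^2$, so the log-likelihood ratio of $q$ against the null has variance $O(n)$ under $q$. By Chebyshev's inequality,

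$$
q(\mathcal R^c)\le o(1)+e^{k\,d(t'\|1)+n^{2/3}}\,\alpha'e^{-nr}.
$$

This tends to zero because $c\,d(t'\|1)<r$.

*Step 4: conclusion.* Apply Lemma 2 with (7), (8) and any $\epsilon\in(0,1-\alpha')$. Averaging over $S$ gives

$$
\overline K\le R(\theta)+\zeta\theta\gamma+(1+\epsilon)\,c\,d(t'\|1+\theta).
$$

The constant $\zeta$ depends on neither $\epsilon$ nor $t'$. Letting $\epsilon\to0$ and $t'\to t$ proves (i) with $C_2=\zeta\theta$.

*2) The lower bound.* Fix $f_0\in(\theta,f_{\max})$ and take $\gamma<\min\{c/2,\langle\mathbf 1_{f>f_0}\rangle\}$. Put $m=\lfloor\gamma n\rfloor-1$. By Szegő's theorem, $\lambda_m>f_0$ for large $n$.

Let $v_j$ be orthonormal eigenvectors of $\Gamma$ associated with the $\lambda_j$. Give $v_1,\dots,v_m$ to $m$ sensors. The other sensors form a single class, as in Lemma 1, with

$$
P=\sum_{j=1}^n\Big(\frac1\theta-\frac1{\lambda_j}\Big)_+v_jv_j^T-\eta\,\Pi,\qquad
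\eta=\min\Big\{\nu',\ \frac1\theta-\frac1{f_0}\Big\}.
$$

There are at most $m+1\le\gamma n$ classes. Moreover $P\succeq0$, and $\operatorname{Tr}P/n\to c\beta/\theta-\eta\gamma$, which is positive for small $\gamma$.

All the matrices involved are diagonal in the basis $(v_j)$. For $j\le m$, the $j$th eigenvalue of $I+\Gamma(P+\nu'\Pi)$ is $(\lambda_j/\theta)(1+\theta\nu'-\theta\eta)$. Therefore

$$
L(1)-\frac\theta2\operatorname{Tr}P-\frac m2\log(1+\theta\nu')=R_n+m\kappa_0,
$$

where

$$
\kappa_0=\frac12\Big(\theta\eta-\log\frac{1+\theta\nu'}{1+\theta\nu'-\theta\eta}\Big).
$$

We have $\kappa_0>0$ because $0<\eta\le\nu'$.

The quantity $2L'(1)$ is a sum of $n$ terms in $[0,1]$, and the $j$th term equals $(1-\theta/\lambda_j)_+$ for $j>m$. By (3), $\limsup|\beta_n-\beta|\le4\gamma/c$. For small $\gamma$ it follows that $\beta_n\in(0,1)$ eventually, and that $\limsup\mathrm{kl}(\beta_n\|\beta)=O(\gamma^2)$. Lemma 1 gives an exponent of at least $K_{\rm an}+\kappa_0\gamma-O(\gamma^2)$. This proves (ii) with $C_1=\kappa_0/2$. ∎

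### C. Proof of Theorem 3

Writing $s=s(\eta)$, we have

$$
\mathcal F'(\eta)=\frac{s'(\eta)}{2s}\Big(\frac{c\,s^2}{(1+s)^2}-\eta s\Big).
$$

As $\eta$ grows, $s$ decreases to zero and $\eta s$ increases from zero. Hence $\mathcal F$ has a unique minimizer $\eta$, and it satisfies $\eta s=cs^2/(1+s)^2$.

For the lower bound, apply Lemma 1 with $\theta=s$, $m=0$ and $P=\eta I$. Then $2L'(1)/n\to\eta s=c\beta$, and the resulting bound is $\mathcal F(\eta)$.

For the upper bound, apply Lemma 2 with $q_i=\varphi$ and $Q=(\Gamma^{-1}+\eta I)^{-1}$. By (5),

$$
\frac1nD\big(\mathcal N(0,Q)\|\mathcal N(0,\Gamma)\big)\to\tfrac12\langle\log(1+\eta f)\rangle-\tfrac12\eta s .
$$

Under $\mathcal N(0,Q)$, $\|x\|^2/n\to s$ in probability. A coordinate of a uniform unit vector, multiplied by $\sqrt n$, is asymptotically standard normal. Hence $p_{i,x}(z)\to\varphi_{1+s}(z)$ in probability for each $z$. The logarithms are bounded in $L^2$ by (12), so $\mathbb E_xD(\varphi\|p_{i,x})\to\psi(s)$. Lemma 2 gives $\overline K\le\mathcal F(\eta)$. ∎

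### D. Proof of Theorem 4

Revealing $A$ can only help the FC, so we condition on $(A,S)$. Let $g_1,\dots,g_k$ be the eigenvalues of $G=A^T\Gamma A$. Under $H_0$, the log-likelihood ratio of $H_0$ against $H_1$ has mean $D_A=\sum_i\psi(g_i)$ and variance at most $k/2$.

With probability at least $1-\alpha/\alpha'$, the conditional level is at most $\alpha'=(1+\alpha)/2$. On that event, Chebyshev's inequality shows that the conditional miss probability is at least $(1-\alpha'-o(1))e^{-D_A-n^{2/3}}$. It thus suffices to bound $D_A$ with probability tending to one.

*1) Iid precoders.* Put $\chi(y)=\log(1+(e-1)y)-y$. This function is concave and vanishes at $0$ and $1$, so it is nonnegative on $[0,1]$. A direct computation gives

$$
\log(1+g/e)=2\psi(g)+\chi\big(1/(1+g)\big).\tag{9}
$$

Hence $e^{2D_A}\le\det(I_k+G/e)$.

Let $\Omega=\mathbb E[a_1a_1^T]$, and let $E_j$ be the $j$th elementary symmetric function of the eigenvalues of $\Gamma\Omega$. By the Cauchy–Binet formula, each principal minor of $G$ of order $j$ has expectation $j!\,E_j$. This identity is classical; see [15]. For $y>0$ we have $1/(k-j)!\le e^yy^{j-k}$, so

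$$
\mathbb E\det(I_k+G/e)=\sum_{j\le k}\frac{k!}{(k-j)!}\,e^{-j}E_j\le k!\,e^yy^{-k}\det\Big(I_n+\frac ye\Gamma\Omega\Big).
$$

For $V\succeq0$, a change of measure to $\mathcal N(0,\Sigma)$ and Jensen's inequality give

$$
\tfrac12\log\det(I+\Gamma V)=-\log\mathbb E\,e^{-x^TVx/2}\le R_n+\tfrac\theta2\operatorname{Tr}V .
$$

Take $V=y\Omega/e$ and $y=k/(1+\theta/e)$. Stirling's formula yields

$$
\log\mathbb E\,e^{2D_A}\le2R_n+k\log(1+\theta/e)+O(\log n).
$$

Markov's inequality and (9) now give

$$
\overline K\le K_{\rm an}+\frac c2\,\chi\Big(\frac1{1+\theta}\Big).
$$

Finally, $\chi(y)\le(e-2)y$ and $\max_{[0,1]}\chi=\log(e-1)-\frac{e-2}{e-1}<0.124$. This proves (i).

*2) Arbitrary precoders.* Since $0\le s\psi'(s)\le1/2$, we have $\psi(g)\le\psi(\theta)+\frac12\log\max(1,g/\theta)$.

Suppose that $j$ eigenvalues of $G$ exceed $\theta$. Let the columns of $O$ be corresponding orthonormal eigenvectors, and put $\tilde A=AO$. Then $\tilde A$ has rank $j$, and $\log\det(\tilde A^T\tilde A)\le\operatorname{Tr}\tilde A^T\tilde A-j\le k-j$. Cauchy interlacing gives

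$$
\log\det(\tilde A^T\Gamma\tilde A/\theta)\le\sum_{i\le j}\log\frac{\lambda_i}\theta+\log\det(\tilde A^T\tilde A)\le\sum_{i\le j}\Big(\log\frac{\lambda_i}\theta-1\Big)+k\le2R_n+k .
$$

Thus $D_A\le k\psi(\theta)+R_n+k/2$, which is the bound in (ii).

For sharpness, take a constant density $f\equiv F$, with $k=n$ and $A=I_n$. As $F\to\infty$, the exponent of this strategy is $\psi(F)=\frac12\log F-\frac12+o(1)$. Choosing $\theta=\sqrt F$ in (4) gives $K_{\rm an}\le\frac12\log F-1+o(1)$. ∎

## Appendix B: Technical Lemmas

The first lemma bounds the miss probability of the energy test. We write $\mathrm{kl}$ for the divergence between two Bernoulli laws.

**Lemma 1.** *Fix any $\theta>t-1$ and put*

$$
\nu=\frac1t-\frac1{1+\theta},\qquad\nu'=\frac\nu{1+\nu},\qquad\beta=\frac{\nu\theta}{1+\nu+\nu\theta}=\frac{\theta(1+\theta-t)}{(1+\theta)^2}.
$$

*Let $m$ sensors use fixed orthonormal precoders, and let $\Pi$ be the projector onto their span. Let the other $k'=k-m$ sensors use $\xi_i/\|\xi_i\|$, with independent $\xi_i\sim\mathcal N(0,P)$. Suppose that $\|P\|$ is bounded, and that $\operatorname{Tr}P/n$ and $k'/n$ are bounded away from zero. Put*

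$$
L(y)=\tfrac12\log\det\big(I+\Gamma(yP+\nu'\Pi)\big),\qquad\beta_n=2L'(1)/k',
$$

*and suppose that $\beta_n\in(0,1)$ for large $n$. Then the lower miss exponent of the energy test of level $\alpha e^{-nr}$ is at least*

$$
c\,d(t\|1+\theta)+\liminf_n\frac1n\Big[L(1)-\frac\theta2\operatorname{Tr}P-\frac m2\log(1+\theta\nu')-\frac{k'}2\,\mathrm{kl}(\beta_n\|\beta)\Big].
$$

*Proof.* The threshold of the test is $kt+o(n)$, by the law of large numbers if $r=0$ and by Cramér's theorem if $r>0$. The miss probability is therefore at most $e^{\nu kt/2+o(n)}\,\mathbb E_1e^{-\nu\|z\|^2/2}$. Integrating out the noise gives

$$
\mathbb E_1\big[e^{-\nu z_i^2/2}\mid x,a_i\big]=(1+\nu)^{-1/2}e^{-\nu'(a_i^Tx)^2/2}.
$$

Put

$$
\rho=(1+\nu+\nu\theta)^{-1/2},\quad F=e^{-\nu'x^T\Pi x/2},\quad V=\frac{x^TPx}{\theta\operatorname{Tr}P},\quad Y=(1-\beta+\beta V)^{-1/2}.
$$

Given $x$, the $m$ fixed precoders contribute the factor $\rho^m(1+\theta\nu')^{m/2}F$.

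For any other sensor, $\|\xi_i\|^2\le(1+n^{-1/4})\operatorname{Tr}P$ with probability $1-o(1)$, by Chebyshev's inequality. Also $\xi_i^Tx\sim\mathcal N(0,x^TPx)$ given $x$. That sensor thus contributes at most $\rho\,(Y+o(1))$, uniformly in $x$. Since $e^{\nu t/2}\rho=e^{-d(t\|1+\theta)}$, the miss probability is at most

$$
e^{-k\,d(t\|1+\theta)+o(n)}\,(1+\theta\nu')^{m/2}\;\mathbb E\big[F\,(Y+o(1))^{k'}\big].\tag{10}
$$

Up to an additive constant, $L(y)$ is a sum of terms $\frac12\log(1+y\ell)$ with $\ell\ge0$. It is therefore convex in $\log y$, and $L(y)\ge L(1)+L'(1)\log y$. As $\mathbb E[Fe^{-yx^TPx/2}]=e^{-L(y)}$, the Chernoff bound with $y=1/v$ gives

$$
\mathbb E\big[F\,\mathbf 1\{V\le v\}\big]\le e^{\theta\operatorname{Tr}P/2-L(1)}\,v^{L'(1)}\qquad(v>0).
$$

Concavity of the logarithm gives $\log(1-\beta+\beta V)\ge\beta_n\log V-\mathrm{kl}(\beta_n\|\beta)$, that is,

$$
Y^{k'}\le e^{k'\mathrm{kl}(\beta_n\|\beta)/2}\,V^{-L'(1)}.
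$$

Let $N=\exp\{\theta\operatorname{Tr}P/2-L(1)+k'\mathrm{kl}(\beta_n\|\beta)/2\}$. The last two displays show that $\mathbb E[F\,\mathbf 1\{Y^{k'}\ge y\}]\le\min(1,N/y)$ for all $y>0$. We have $|\log N|=O(n)$ and $Y^{k'}\le(1-\beta)^{-k'/2}$, so integration over $y$ gives $\mathbb E[FY^{k'}]=O(n)N$.

Minkowski's inequality for the measure $F\,d\mathbb P$, whose mass is at most one, now yields

$$
\mathbb E\big[F(Y+o(1))^{k'}\big]^{1/k'}\le(O(n)N)^{1/k'}+o(1)=(1+o(1))\,N^{1/k'}.
$$

Substituting this in (10) proves the lemma. ∎

The second lemma is a change of measure.

**Lemma 2.** *Let the precoders be independent and hidden from the FC, with $p_{i,x}$ as in (1). Let $0\prec Q\preceq\Gamma$, and let each $q_i$ be a mixture of densities $\varphi_v$ with $1\le v\le1+f_{\max}$. Suppose that $H>0$ satisfies*

$$
\sum_i\mathbb E_{x\sim\mathcal N(0,Q)}D(q_i\|p_{i,x})\le H .
$$

*If $(\bigotimes_iq_i)(\mathcal R)\ge\epsilon>0$, then*

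$$
-\log\mathbb P_1(z\in\mathcal R)\le D\big(\mathcal N(0,Q)\|\mathcal N(0,\Gamma)\big)+(1+\epsilon)H+3n^{2/3}
$$

*for all $n\ge n_0$, where $n_0$ depends only on $\epsilon$, $f_{\max}$ and $\sup k/n$.*

*Proof.* Under a new law $\mathbb Q$, let $x\sim\mathcal N(0,Q)$ and $z\sim\bigotimes_iq_i$ be independent. Then

$$
\log\frac{d\mathbb Q}{d\mathbb P_1}(x,z)=X_1+X_2,\qquad X_1=\log\frac{d\mathcal N(0,Q)}{d\mathcal N(0,\Gamma)}(x),\quad X_2=\sum_i\log\frac{q_i(z_i)}{p_{i,x}(z_i)}.
$$

The variance of $X_1$ is $\frac12\operatorname{Tr}(I-Q^{1/2}\Gamma^{-1}Q^{1/2})^2\le n/2$.

Let $\Omega_i=\mathbb E[a_ia_i^T]$. Jensen's inequality in (1) gives

$$
0\le-\log\big(\sqrt{2\pi}\,p_{i,x}(z_i)\big)\le z_i^2+x^T\Omega_ix.\tag{11}
$$

Also $0\le-\log(\sqrt{2\pi}\,q_i(z_i))\le C+z_i^2$ and $\mathbb E_{\mathbb Q}(x^T\Omega_ix)^2\le3f_{\max}^2$. Hence

$$
\mathbb E_{\mathbb Q}\Big(\log\frac{q_i(z_i)}{p_{i,x}(z_i)}\Big)^2\le C(f_{\max}).\tag{12}
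$$

Given $x$, the terms of $X_2$ are independent, and their means add up to $h(x)=\sum_iD(q_i\|p_{i,x})\ge0$. Therefore $\mathbb E_{\mathbb Q}(X_2-h(x))^2=O(n)$.

By Markov's inequality and the independence of $x$ and $z$, the event $\{z\in\mathcal R,\ h(x)\le(1+\epsilon)H\}$ has $\mathbb Q$-probability at least $\epsilon^2/(1+\epsilon)$. The events $\{X_1>\mathbb E_{\mathbb Q}X_1+n^{2/3}\}$ and $\{X_2>h(x)+n^{2/3}\}$ have probability $O(n^{-1/3})$. Integrating $e^{-X_1-X_2}$ over the first event, with the other two removed, gives the claim. ∎

The last lemma is the core of the converse. Under (13), the divergence gained from fluctuations of the projected law is at most the divergence lost through the power deficit $\delta$. The bound has no error term, which is why each class costs only a constant in (7).

**Lemma 3.** *For $\theta>0$ and $\bar\tau\in[0,1)$, there is $\varepsilon_0>0$ such that the following holds in every dimension and for every $\tau\in[0,\bar\tau]$. Let $u$ be a random vector with $v=\|u\|^2\le\theta$. Put $B=\mathbb E[uu^T]$ and $\delta=\theta-\mathbb Ev$, and suppose that*

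$$
\|\mathbb Eu\|^2+\delta\|B\|+\operatorname{Tr}B^2\le\varepsilon_0\,\delta.\tag{13}
$$

*Let $g$ be an independent standard Gaussian vector. Put $p_g(z)=\mathbb E_u\varphi(z-u^Tg)$ and $q=\mathbb E_u\varphi_{1+\tau v}$. Then*

$$
\mathbb E_gD(q\|p_g)\le d(1+\tau\theta\,\|\,1+\theta).
$$

*Proof.* Constants $C$ depend only on $\theta$ and $\bar\tau$. Let $\bar p=\mathbb E_gp_g=\mathbb E_u\varphi_{1+v}$. Put $U=p_g(z)/\bar p(z)$ and $J(z)=\mathbb E_g[-\log U]$. Then

$$
\mathbb E_gD(q\|p_g)=D(q\|\bar p)+\int q(z)J(z)\,dz.\tag{14}
$$

*Step 1: the loss due to $\delta$.* The function $h(v)=d(1+\tau v\|1+v)$ satisfies

$$
h'(v)=\frac{(1-\tau)^2v}{2(1+\tau v)(1+v)^2}\ge\frac{(1-\bar\tau)^2v}{2(1+\theta)^3}\qquad(0\le v\le\theta).
$$

Hence $h(v)\le h(\theta)-\kappa(\theta-v)$, with $\kappa=(1-\bar\tau)^2\theta/(4(1+\theta)^3)$. By joint convexity of the divergence,

$$
D(q\|\bar p)\le\mathbb E\,h(v)\le h(\theta)-\kappa\delta.\tag{15}
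$$

*Step 2: reduction to a variance.* Let $Y=g^TBg$, so that $\mathbb EY\le\theta$ and $\operatorname{Var}Y=2\operatorname{Tr}B^2$. Arguing as in (11), and using $\bar p\le(2\pi)^{-1/2}$, we have $-\log U\le z^2+Y$. In particular,

$$
0\le J(z)\le z^2+\theta.\tag{16}
$$

Since $\mathbb E_gU=1$, we also have $J(z)=\mathbb E_g[U-1-\log U]$. When $U\ge1/2$, the integrand is at most $(U-1)^2$. When $U<1/2$, it is at most

$$
z^2+Y\le z^2+\theta+1+(Y-\mathbb EY)^2 .
$$

As $\mathbb P(U<1/2)\le4\operatorname{Var}U$, it follows that

$$
J(z)\le C(1+z^2)\,\frac{\operatorname{Var}_gp_g(z)}{\bar p(z)^2}+2\operatorname{Tr}B^2.\tag{17}
$$

*Step 3: the variance.* Two applications of the Gaussian Poincaré inequality give

$$
\operatorname{Var}_gp_g(z)\le\|\mathbb E_g\nabla_gp_g(z)\|^2+\mathbb E_g\operatorname{Tr}\big(\nabla_g^2p_g(z)\big)^2 .
$$

Put $\mathcal E(z)=\exp\{-z^2/(2\theta+5/4)\}$.

Let $u'$ be an independent copy of $u$. The Hessian term equals

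$$
\mathbb E\big[(u^Tu')^2\,\varphi''(z-u^Tg)\,\varphi''(z-u'^Tg)\big].
$$

We have $\varphi''(y)^2\le Ce^{-4y^2/5}$, so Gaussian integration gives

$$
\mathbb E_g\,\varphi''(z-u^Tg)^2\le Ce^{-z^2/(2v+5/4)}\le C\mathcal E(z).
$$

By the Cauchy–Schwarz inequality, the Hessian term is at most $C\mathcal E(z)\operatorname{Tr}B^2$.

For the gradient term, write

$$
-\mathbb E_g\nabla_gp_g(z)=\varphi'_{1+\theta}(z)\,\mathbb Eu+\mathbb E[uX],\qquad X=\varphi'_{1+v}(z)-\varphi'_{1+\theta}(z).
$$

We have $\varphi'_{1+\theta}(z)^2\le C\mathcal E(z)$, and the mean value theorem gives $X^2\le C(\theta-v)^2\mathcal E(z)$. Moreover $\|\mathbb E[uX]\|^2\le\|B\|\,\mathbb EX^2$ and $\mathbb E(\theta-v)^2\le\theta\delta$. With (13), these bounds yield

$$
\operatorname{Var}_gp_g(z)\le C\varepsilon_0\,\delta\,\mathcal E(z).\tag{18}
$$

*Step 4: integration over $z$.* The inequality $\varphi_{1+\tau v}\le\sqrt{1+\theta}\,\varphi_{1+v}$ gives $q\le\sqrt{1+\theta}\,\bar p$. For any interval $I$, (13) and (16)–(18) then imply

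$$
\int qJ\le C\varepsilon_0\delta\Big(1+\int_I\frac{(1+z^2)\,\mathcal E(z)}{\bar p(z)}\,dz\Big)+\int_{I^c}(z^2+\theta)\,q(z)\,dz .
$$

If $\delta\le1/8$, Markov's inequality gives $\mathbb P(v\ge\theta-1/4)\ge1/2$. Hence $\bar p(z)\ge C^{-1}e^{-z^2/(2\theta+3/2)}$. Take $I=\mathbb R$. The first integral on the right is bounded by a constant because $5/4<3/2$, and the second vanishes.

If $\delta>1/8$, use $q\le\sqrt{1+\theta}\,\varphi_{1+\theta}$ to choose a bounded interval $I$, depending only on $\theta$ and $\bar\tau$, for which the second integral is at most $\kappa/16\le\kappa\delta/2$. The first is again bounded by a constant, because $\bar p\ge\varphi/\sqrt{1+\theta}$.

In both cases $\int qJ\le C\varepsilon_0\delta+\kappa\delta/2$. Choose $\varepsilon_0=\kappa/(2C)$ and combine this bound with (14) and (15). ∎
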